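# Provable Margin Maximization, and Its Failure, for Softmax Attention Trained by Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax attention layer that learns to retrieve a token must send its weights to infinity. For several classification losses, the weights are known to diverge in a max-margin direction. For the squared loss used in in-context regression and copying tasks, this has been proved only under additional assumptions on the training trajectory. This paper determines when it is true. The deciding quantities are the *gaps*, the differences between the values of the distracting tokens and the value of the target token. If no two gaps form an obtuse angle, then every run of gradient descent with vanishing loss maximizes the margin, for all features and every constant step size. If one pair is obtuse, there are open sets of features and initializations for which the loss vanishes but the limit has an arbitrarily small fraction of the maximum margin. For generic features, we identify all limits that attract a set of positive measure. For in-context regression, the criterion is the triangle inequality for mean squared label differences. For fractional Brownian tasks, margin maximization holds for all feature sets exactly when the Hurst index is at most $1/2$.

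## 1 Introduction

Transformers [1] can solve a new regression task from examples placed in the prompt [2], an ability called in-context learning (ICL). The simplest mechanism behind it is retrieval: attention finds a token that matches the query and copies its label. Exact retrieval requires unbounded weights, and many directions of divergence fit the training data. The direction chosen by training determines which perturbations of the tokens the layer tolerates.

Tarzanagh et al. [3, 4] connected this direction to a hard-margin support vector machine (SVM) for linear prediction heads and decreasing losses. In [4] they proposed an SVM equivalence for nonlinear heads and asked where gradient descent (GD) converges from an arbitrary initialization. Gonon, Cordonnier and Boumal [5] treated copying under the squared loss. They proved max-margin convergence for runs whose loss vanishes and which satisfy further conditions along the trajectory. They left open whether those conditions hold automatically, and whether the conclusion always holds.

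We answer two questions for the squared loss. (1) Which property of the labels decides whether GD maximizes the margin? (2) When GD does not, where does it go?

Our starting point is an idea of Li, Duan and Liang [6]. To bound training time in nonlinear ICL, they write the prediction error as an attention-weighted sum of label gaps and track the sizes of the gaps. We use the same decomposition but keep the angles between gaps. A distractor whose gap opposes the other gaps cancels part of the error, so GD can be rewarded for lowering its margin. Our contributions are as follows.

- *Margin Maximization in the Acute Regime:* If no two gaps are obtuse, vanishing loss implies max-margin convergence (Theorem 1). For Gaussian values, a dimension logarithmic in the size of the data suffices. In that range, no trajectory condition beyond vanishing loss is needed.

- *Failure in the Obtuse Regime:* A single obtuse pair, however close to a right angle, rules out every constant-factor margin guarantee. With three tokens, the failure occurs from zero initialization (Theorem 2).

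- *A Complete List of Limits:* For generic features, the limits solve a finite system of equations. A matrix inequality decides which of them attract a set of positive measure (Theorem 3).

- *A Phase Transition in Task Smoothness:* In ICL, the acute regime is a triangle inequality for the task distribution (Theorem 4). For isotropic fractional Brownian tasks, the transition is at Hurst index $1/2$ (Theorem 5).

## 2 Related Works

**In-context learning.** Huang, Cheng and Liang [7] analyzed GD for one softmax layer with orthonormal features and linear tasks. Li, Duan and Liang [6] considered nonlinear tasks and separated features. The gap decomposition, and the observation that the gradient in the target logit is a weighted square, come from these two papers. We rederive both and use none of their convergence theorems. Neither paper studies the limiting direction.

**Implicit bias of attention.** Max-margin convergence was established for logistic regression in [8], and for attention with classification or next-token losses in [3, 4, 9, 10, 11]. The closest result to ours is [5]. Its hypotheses include an alignment condition on interactions between support vectors, and domination of the softmax tail by the support vectors. In our counterexamples, a token that is not a support vector keeps a constant share of that tail.

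**Borrowed techniques.** The proof of Theorem 1 uses the comparison between path length and log-loss familiar from [12, 13]. The exclusion of unstable limits follows the stable-manifold approach of [14]. With positive multipliers, our equilibrium equation is the matrix scaling problem of [15]; here the multipliers can be negative. Random constructions of acute sets go back to [16].

**Notations.** We write $[M]=\{1,\dots,M\}$ and use $\circ$ for the entrywise product. Matrices of weights carry the Frobenius norm. A subscript $S$ restricts a vector or a square matrix to the indices in $S$. Implicit constants may depend on the instance, the step size and the run, but not on time.

## 3 System Model

### 3.1 Attention Regression Problem Setup

A sample is a sequence of tokens. Each token has a feature $\phi\in\mathbb R^D$ and a value in a real Hilbert space. The layer assigns the logit $\langle W,\phi\rangle$ and outputs the softmax average of the values. In ordinary attention, $W$ is the merged key-query matrix and $\phi$ is the outer product of key and query. One token is the *target*, and its value is the label. The other tokens are *distractors*.

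Index the samples by $i\in[n]$ and the distractors by $m\in[M]$. The data consist of:

- $F_m$, the target's feature minus the distractor's feature, which we simply call the feature of $m$;
- the gap $d_{im}$, the distractor's value minus the target's value;
- $\omega_{im}\ge0$, the number of copies of $m$ in sample $i$ per copy of the target.

In an ordinary dataset, each $m$ occurs in one sample, with $\omega_{im}=1$. Put $p_m=e^{-\langle W,F_m\rangle}$ and $P=\sum_m p_m$. Attention scores sum to one, so the error on sample $i$ is a weighted sum of gaps:

$$
\mathrm{Attn}_{im}=\frac{\omega_{im}p_m}{1+\sum_{m'}\omega_{im'}p_{m'}},\qquad r_i=\sum_m \mathrm{Attn}_{im}d_{im},\qquad \mathcal L(W)=\frac12\sum_i\|r_i\|^2 .
$$

The target receives $\mathrm{Attn}_{i0}=1-\sum_m\mathrm{Attn}_{im}$. Sample weights are absorbed into the gaps. We assume throughout that fitting a sample requires attending to its target.

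**Assumption 1.** Every $m$ has $\omega_{im}>0$ for some $i$. For every $i$, the convex hull of $\{d_{im}:\omega_{im}>0\}$ does not contain $0$.

### 3.2 In-Context Regression with a One-Layer Transformer

In the model of [6, 7], tokens are drawn from $v_1,\dots,v_K$, and a random task assigns square-integrable labels $f_k=f(v_k)$. If the prompt has $n_j$ copies of $v_j$ and the query is $v_k$, then

$$
\hat y=\frac{\sum_j n_j e^{v_j^\top Qv_k}f_j}{\sum_j n_j e^{v_j^\top Qv_k}},\qquad \mathcal L(Q)=\frac12\,\mathbb E(\hat y-f_k)^2 .
$$

We take prompts of a fixed length that contain every $v_j$. The counts and the query are independent of the task, and every query has positive probability. We call the prompts *balanced* if all counts are equal and the query is uniform.

This is an instance of Section 3.1. A sample $i$ is a choice of counts and query $k$, with probability $\pi_i$. Its distractors are the pairs $m=(k,j)$ with $j\ne k$, and

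$$
F_m=(v_k-v_j)v_k^\top,\qquad \omega_{im}=n_j/n_k,\qquad d_{im}=\sqrt{\pi_i}\,(f_j-f_k)\in L^2 .
$$

Assumption 1 says that no $f_k$ is a convex combination of the other labels in $L^2$.

### 3.3 Training and Margins

A *run* is a sequence $W_{t+1}=W_t-\eta\nabla\mathcal L(W_t)$ with $\eta>0$. It *interpolates* if $\mathcal L(W_t)\to0$. Define

$$
\gamma(W)=\min_m\frac{\langle W,F_m\rangle}{\|W\|},\qquad \mathcal W=\{w:\langle w,F_m\rangle\ge1\text{ for all }m\}.
$$

When $\mathcal W\neq\emptyset$, its point of least norm is the SVM solution $W^{\rm mm}$, and the maximum margin is $\gamma^*=1/\|W^{\rm mm}\|$. The *active set* of $w\in\mathcal W$ is $S(w)=\{m:\langle w,F_m\rangle=1\}$.

## 4 Main Results on the Limiting Direction

Late in training, the labels enter through the positive semidefinite *gap matrix*

$$
C_{mm'}=\sum_i\omega_{im}\omega_{im'}\langle d_{im},d_{im'}\rangle .
$$

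**Lemma 1.** There is $c>0$ such that $x^\top Cx\ge c\|x\|_1^2$ for all $x\ge0$. The loss tends to zero if and only if $P$ does. For $P\le1$, we have $\mathcal L=\Theta(P^2)$ and $\mathcal L=\frac12p^\top Cp+O(P^3)$.

Appendix A contains the proof. We call an instance *acute* if all entries of $C$ are nonnegative, and *obtuse* otherwise.

**Theorem 1 (Acute regime).** For an acute instance with arbitrary features and any $\eta>0$, every interpolating run satisfies

$$
W_t=\tfrac12W^{\rm mm}\log t+O(\sqrt{\log t}),\qquad \gamma(W_t)\ge\gamma^*-O(1/\log t),\qquad \mathcal L(W_t)=\Theta(1/t).
$$

If $\mathcal W\ne\emptyset$, there is $\lambda>0$ such that every run that reaches $\mathcal L\le\lambda$ interpolates.

**Corollary 1.** Suppose each sample has at most $T$ tokens, whose values are independent $\mathcal N(0,I_q)$ vectors. Features and targets may depend on the values. If $q\ge7\log(nT^3/\delta)$, then with probability at least $1-\delta$ Assumption 1 holds and the instance is acute.

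Both are proved in Appendix B. The next theorem shows that the condition on the gaps cannot be weakened.

**Theorem 2 (Obtuse regime).** Fix gaps and multiplicities for which $C$ has a negative entry. Let $\varepsilon\in(0,1)$ and $D\ge2$.

(a) There is a nonempty open set of features with the following property. For every $\eta>0$, all runs from some nonempty open set of initializations interpolate and converge in direction to a vector $w$ with $\gamma(w)<\varepsilon\gamma^*$.

(b) If there is one sample, with two distractors of multiplicity one, the features can be chosen so that the run from $W_0=0$ behaves in this way for all sufficiently small $\eta$.

Appendix D contains the proof. By Lemma 1, minimizers of $\mathcal L$ on balls of growing radius always maximize the margin in the limit, so these runs also depart from the regularization path.

Part (b) fits the model of [4]. Take tokens $0,-F_1,-F_2$, a unit query, the loss $\ell(u)=-u$ and the head $x\mapsto-\frac12\|Vx\|^2$, where $V$ maps the distractors to their gaps. Thus the SVM equivalence can fail even for a concave quadratic head.

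To describe the actual limits, define

$$
B(\xi)=\xi\circ C\xi,\qquad J(\xi)=\operatorname{diag}(B(\xi))+\operatorname{diag}(\xi)\,C\operatorname{diag}(\xi).
$$

**Definition 1.** An *equilibrium* is a pair $(w,\xi)$ such that $w\in\mathcal W$, the vector $\xi\ge0$ has support $S=S(w)$, and

$$
w=\sum_{m\in S}B_m(\xi)F_m. \tag{1}
$$

The numbers $B_m(\xi)$ are its *multipliers*. It is *regular* if $(F_m)_{m\in S}$ is linearly independent and $J_S(\xi)$ is invertible. It is *stable* if it is regular and $J_S(\xi)\succ0$. A run *converges to* $(w,\xi)$ if $W_t-\frac12w\log t$ has a finite limit and $\sqrt{2\eta t}\,p(W_t)\to\xi$.

With nonnegative multipliers, (1) is the optimality condition of the SVM. We call an instance *generic* if:

- (G1) the active features are linearly independent at every $w\in\mathcal W$;
- (G2) whenever $w\in\mathcal W$ is a linear combination of its active features, all coefficients are nonzero;
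- (G3) every equilibrium is regular.

**Theorem 3 (All limits).** For fixed gaps and multiplicities, almost every choice of features is generic. For a generic instance with $\mathcal W\neq\emptyset$ and any $\eta>0$, the following hold.

(a) There are finitely many equilibria. Every interpolating run converges to one of them, and $4\eta t\,\mathcal L(W_t)\to\|w\|^2$.

(b) The set of initializations that converge to an equilibrium has nonempty interior if the equilibrium is stable, and has measure zero otherwise.

(c) $W^{\rm mm}$ belongs to a stable equilibrium. The interpolating runs that fail to maximize the margin start from a set of measure zero if and only if no stable equilibrium has a negative multiplier.

Appendix C contains the proof. By (a), a limit with margin $\varepsilon\gamma^*$ also makes the asymptotic training loss larger by the factor $\varepsilon^{-2}$.

We now return to ICL, where keys and queries are tied and the $F_m$ cannot be chosen freely. Let $\mathcal D_{jk}=\mathbb E(f_j-f_k)^2$.

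**Theorem 4 (In-context regression).** Fix the law of the labels and of the counts and queries.

(a) If $\mathcal D_{jl}\le\mathcal D_{jk}+\mathcal D_{kl}$ for all $j,k,l$, then the conclusions of Theorem 1 hold for all $v_1,\dots,v_K$.

(b) Otherwise, for every $\varepsilon>0$ there are linearly independent $v_1,\dots,v_K\in\mathbb R^K$ with the following property. For every $\eta>0$, all runs from some nonempty open set interpolate and have $\limsup_t\gamma(Q_t)\le\varepsilon\gamma^*$.

(c) If the inequality in (a) fails, $K=3$ and the prompts are balanced, there are linearly independent $v_1,v_2,v_3$ with the following property. For all sufficiently small $\eta$, the run from $Q_0=0$ interpolates but does not converge in direction to the SVM solution.

**Theorem 5 (Smoothness threshold).** Let the task be a fractional Brownian field with $\mathbb E(f(x)-f(x'))^2=\|x-x'\|^{2H}$, where $0<H<1$. If $H\le\frac12$, the conclusions of Theorem 1 hold for all distinct $v_1,\dots,v_K$. If $H>\frac12$, the conclusion of Theorem 4(b) holds with $K=4$ and balanced prompts.

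Both are proved in Appendix E. In Theorem 5 the same vectors determine both the features and the gaps, so the negative half needs its own construction.

## 5 Analysis of Convergence Dynamics

### 5.1 Gradients of Attention Weights

**Lemma 2.** The gradient and Hessian of $\mathcal L$ are bounded. We have $-\nabla\mathcal L=\sum_mg_mF_m$, where

$$
g_m=\sum_i\mathrm{Attn}_{im}\langle d_{im}-r_i,r_i\rangle,\qquad \sum_mg_m=\sum_i\mathrm{Attn}_{i0}\|r_i\|^2. \tag{2}
$$

For $P\le1$,

$$
-\nabla\mathcal L=\sum_mB_m(p)F_m+O(P^3),\qquad \nabla^2\mathcal L=\sum_{m,m'}J_{mm'}(p)F_mF_{m'}^\top+O(P^3). \tag{3}
$$

The sum in (2) is the weighted square of [6, 7]. It shows that raising all margins equally always helps. An individual $B_m(p)$ can still be negative in the obtuse regime.

**Proposition 1 (Time scale).** Suppose $\mathcal W\ne\emptyset$ and the instance is acute or satisfies (G1). For every $\eta>0$ there is $\lambda>0$ such that every run that reaches $\mathcal L\le\lambda$ satisfies $\mathcal L(W_t)=\Theta(1/t)$ and $P(W_t)=\Theta(t^{-1/2})$.

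These two results are proved in Appendix A.

### 5.2 Convergence Dynamics on a Logarithmic Clock

We first determine the direction of the weights, and then the proportions of the remaining attention.

**Proposition 2 (Direction).** Under (G1), along every interpolating run, $2W_t/\log t$ converges to a point $w\in\mathcal W$ that lies in the span of its active features.

**Proposition 3 (Attention profile).** A generic instance has finitely many equilibria, and every interpolating run converges to one of them.

**Proposition 4 (Stability).** Let $\eta>0$. The instance need not be generic.

(a) A stable equilibrium attracts a nonempty open set of initializations. After any sufficiently small change of the features and of $C$, there is a stable equilibrium nearby.

(b) A regular equilibrium that is not stable attracts a set of measure zero.

Appendix C contains the proofs.

### 5.3 Phase Transition under the Obtuse Regime

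With two active distractors, stability has a closed form.

**Proposition 5 (Two active distractors).** Suppose $\rho=-C_{jl}/\sqrt{C_{jj}C_{ll}}>0$. Let $w\in\mathcal W$ have active set $\{j,l\}$, with $F_j,F_l$ independent and $w=b_jF_j+b_lF_l$, where $b_l<0$. Then $w$ belongs to a stable equilibrium if and only if

$$
\frac{-b_l}{b_j}<\vartheta:=\frac{1-\sqrt{1-\rho^2}}{1+\sqrt{1-\rho^2}} .
$$

**Proposition 6 (Zero initialization).** Consider one sample with two distractors $j,l$ of multiplicity one. Suppose $c=-\langle d_j,d_l\rangle>0$, and put $R=\|d_j\|^2+\|d_l\|^2$. Let

$$
F_j=(\varepsilon,a),\qquad F_l=(\varepsilon,aA),\qquad \varepsilon,a>0,\qquad A\ge1+11R^2/c^2 .
$$

For all sufficiently small $\eta$, the run $W_t=(x_t,u_t)$ from zero has $u_t$ bounded and $x_t\to\infty$.

Both are proved in Appendix D. In Proposition 6, increasing $u$ suppresses $l$ much faster than $j$. This undoes the cancellation between their gaps and raises the loss, so GD advances only along $x$.

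## 6 A Worked Example

Take one sample with $d_1=(2,1)$, $d_2=(-1,-2)$, $F_1=(\varepsilon,3)$ and $F_2=(\varepsilon,32)$, where $0<\varepsilon<1$. Then

$$
C=\begin{pmatrix}5&-4\\-4&5\end{pmatrix},\qquad B(4,3)=(32,-3),\qquad J(4,3)=\begin{pmatrix}112&-48\\-48&42\end{pmatrix}\succ0 .
$$

Since $32F_1-3F_2=(29\varepsilon,0)$, the pair $w=(1/\varepsilon,0)$, $\xi=(4,3)/(\varepsilon\sqrt{29})$ is a stable equilibrium. Its margin is $\varepsilon$. The SVM solution is $F_1/\|F_1\|^2$ and has margin greater than $3$.

A test distractor with feature $(-\varepsilon,3)$ lies at distance $2\varepsilon$ from $F_1$. Its attention tends to zero along the SVM direction and to one along $w$.

## 7 Conclusions and Limitations

For the squared loss, softmax attention maximizes the margin for all features exactly when its gap matrix has no negative entry. In general, the limits for generic features satisfy the SVM equations with multipliers that may be negative.

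The results concern one layer with fixed values, a merged key-query matrix, and labels equal to the value of a token. Theorems 1 and 3 describe runs that reach a small loss; they do not assert that every run does. The classification requires generic features. Failure from zero initialization is proved for three tokens or three ICL features, and in the latter case without a bound on the margin ratio. We report no experiments and make no claim about how often the failure occurs on natural data.

# Appendix

We prove the basic estimates first, and prove each proposition before the theorem that uses it. We write $\mathcal L_t$ and $P_t$ for values at $W_t$.

## A Proofs of Lemmas 1 and 2 and Proposition 1

### A.1 Proof of Lemmas 1 and 2

By Assumption 1, for $x\ge0$ the norm $\|\sum_m\omega_{im}x_md_{im}\|$ lies between positive constant multiples of $\sum_m\omega_{im}x_m$. Squaring and summing over $i$ gives the lower bound on $x^\top Cx$. The same comparison gives $\|r_i\|=\Theta(1-\mathrm{Attn}_{i0})$. Hence $\mathcal L\to0$ exactly when $P\to0$, and $\mathcal L=\Theta(P^2)$ for $P\le1$.

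Put $z_m=\langle W,F_m\rangle$. Differentiating the softmax gives $\partial r_i/\partial z_m=-\mathrm{Attn}_{im}(d_{im}-r_i)$. Together with $\sum_m\mathrm{Attn}_{im}(d_{im}-r_i)=\mathrm{Attn}_{i0}r_i$, this proves (2). All derivatives in $z$ are polynomials in the attention scores, so they are bounded.

Finally,

$$
\mathcal L=\frac12\sum_i\frac{\|\sum_m\omega_{im}p_md_{im}\|^2}{(1+\sum_m\omega_{im}p_m)^2}.
$$

Thus $\mathcal L-\frac12p^\top Cp$ is a sum of cubic monomials in $p$ multiplied by functions that are smooth on $p\ge0$. The operators $\partial/\partial z_m=-p_m\,\partial/\partial p_m$ preserve this form. The gradient and Hessian of $\frac12p^\top Cp$ in $z$ are $-B(p)$ and $J(p)$. This proves the three expansions. ∎

### A.2 Proof of Proposition 1

We first show that $\|\nabla\mathcal L\|=\Theta(P^2)$ for small $P$. The upper bound follows from (3).

In the acute case, $B(p)\ge0$ and $\sum_mB_m(p)=p^\top Cp$. Therefore

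$$
\|\nabla\mathcal L\|\ge\gamma^*\langle-\nabla\mathcal L,W^{\rm mm}\rangle\ge2\gamma^*\mathcal L\,(1-O(P)). \tag{4}
$$

Now assume (G1), and suppose that $P\to0$ and $\|\nabla\mathcal L\|/P^2\to0$ along some sequence of points. Pass to a subsequence with $p/P\to\pi$, and let $S$ be the support of $\pi$. By (3), $\sum_{m\in S}B_m(\pi)F_m=0$.

Along this sequence, the numbers $\langle W,F_m\rangle/\log(1/P)$ are at least one, and they tend to one for $m\in S$. So the all-ones vector lies in the closure of the cone

$$
\{(\langle w,F_m\rangle-s_m)_m:\ w\in\mathbb R^D,\ s\ge0,\ s_S=0\}.
$$

This cone is finitely generated and therefore closed. Hence $S\subseteq S(w)$ for some $w\in\mathcal W$. By (G1), $B(\pi)=0$. This contradicts $\sum_mB_m(\pi)=\pi^\top C\pi>0$.

For small $P_t$, a GD step has length $O(P_t^2)$, and the Hessian is $O(P_t^2)$ along the step. Taylor's formula gives

$$
\mathcal L_{t+1}=\mathcal L_t-\eta\|\nabla\mathcal L_t\|^2(1+O(P_t^2)). \tag{5}
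$$

Thus $\mathcal L_t-\mathcal L_{t+1}=\Theta(\mathcal L_t^2)$ whenever $\mathcal L_t$ is below a suitable $\lambda$. From then on, the increments of $1/\mathcal L_t$ lie between two positive constants. Lemma 1 completes the proof. ∎

## B Proofs for the Acute Regime

### B.1 Proof of Theorem 1

An interpolating run has $P_t\to0$, so $\mathcal W\ne\emptyset$. Proposition 1 gives the loss rate and the threshold $\lambda$. It also gives

$$
\mu_t:=\min_m\langle W_t,F_m\rangle=\tfrac12\log t+O(1),\qquad \|W_{t+1}-W_t\|=O(1/t).
$$

By (4) and (5), for large $t$,

$$
\log\frac{\mathcal L_t}{\mathcal L_{t+1}}\ge\frac{\mathcal L_t-\mathcal L_{t+1}}{\mathcal L_t}\ge2\gamma^*\|W_{t+1}-W_t\|-O(t^{-3/2}).
$$

Summing yields $\gamma^*\|W_t\|\le\frac12\log t+O(1)=\mu_t+O(1)$. This proves the margin bound.

Since $W_t/\mu_t\in\mathcal W$ and $W^{\rm mm}$ is the projection of $0$ onto $\mathcal W$, we have $\langle W_t,W^{\rm mm}\rangle\ge\mu_t\|W^{\rm mm}\|^2$. Consequently,

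$$
\|W_t-\mu_tW^{\rm mm}\|^2\le\|W_t\|^2-(\mu_t/\gamma^*)^2=O(\log t).\qquad∎
$$

### B.2 Proof of Corollary 1

For independent standard normal scalars $X,Y,Z$, the product $(Y-X)(Z-X)$ has the law of $(3G_1^2-G_2^2)/2$, with $G_1,G_2$ independent standard normals. Hence $\mathbb E\,e^{-(Y-X)(Z-X)/3}=(3/4)^{1/2}$.

By Markov's inequality, three given values have a non-acute angle at a given vertex with probability at most $(3/4)^{q/2}\le e^{-q/7}$. Take a union bound over at most $nT^3$ triples. The gaps are almost surely nonzero, and nonzero vectors with nonnegative inner products have no vanishing convex combination. ∎

## C Proofs for the Classification of Limits

Throughout this appendix, $t$ is large and

$$
\tau_t=\tfrac12\log(2\eta t),\qquad h_t=\frac1{2t},\qquad \xi_t=e^{\tau_t}p(W_t).
$$

Note that $\tau_{t+1}-\tau_t=h_t+O(t^{-2})$ and $\eta=h_te^{2\tau_t}$.

### C.1 Proof of Proposition 2

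Set $w_t=W_t/\tau_t$, $V_t=(W_{t+1}-W_t)/h_t$ and $\Lambda_t=4\eta t\mathcal L_t$. By Proposition 1, the sequences $\xi_t,V_t,w_t,\Lambda_t$ are bounded. Lemmas 1 and 2 give

$$
V_t=\sum_mB_m(\xi_t)F_m+O(t^{-1/2}),\qquad \Lambda_t=\sum_mB_m(\xi_t)+O(t^{-1/2}). \tag{6}
$$

By definition,

$$
\langle w_t,F_m\rangle=1-\frac{\log\xi_{t,m}}{\tau_t}. \tag{7}
$$

Since $\xi_{t,m}\log\xi_{t,m}$ is bounded, (6) and (7) imply $\langle w_t,V_t\rangle=\Lambda_t+O(1/\tau_t)$. The definitions and (5) also give

$$
w_{t+1}-w_t=\frac{h_t}{\tau_t}(V_t-w_t)+O(t^{-2}),\qquad \Lambda_{t+1}-\Lambda_t=2h_t(\Lambda_t-\|V_t\|^2)+O(t^{-2}).
$$

The nonnegative quantity $E_t=\frac12\|w_t\|^2+\Lambda_t/(2\tau_t)$ therefore satisfies

$$
\begin{aligned}
E_{t+1}-E_t&=\frac{h_t}{\tau_t}\big(\langle w_t,V_t\rangle-\|w_t\|^2+\Lambda_t-\|V_t\|^2\big)+O(h_t/\tau_t^2)\\
&=-\frac{h_t}{\tau_t}\|V_t-w_t\|^2+O(h_t/\tau_t^2).
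\end{aligned}
$$

The errors are summable, so $\sum_t(h_t/\tau_t)\|V_t-w_t\|^2<\infty$.

Let $w_{t_\nu}\to w$ be a convergent subsequence. On the window $t_\nu\le t\le t_\nu^2$, the sum of $h_t/\tau_t$ tends to $\log2$. By Cauchy–Schwarz, the sum of $(h_t/\tau_t)\|V_t-w_t\|$ over the window tends to zero. It follows that $w_t\to w$ uniformly on the windows, and that they contain times $s_\nu$ with $V_{s_\nu}\to w$.

By (7), $w\in\mathcal W$, and $\xi_{s_\nu,m}\to0$ for $m\notin S(w)$. By (6), $w$ lies in the span of its active features. Such a point is the least-norm solution of its active equations, so it is determined by $S(w)$. The bounded sequence $w_t$ thus has finitely many limit points. Its increments tend to zero, so it converges. ∎

### C.2 Proof of Proposition 3

There are finitely many points $w\in\mathcal W$ in the span of their active features. For such a point, let $S=S(w)$ and write $w=\sum_{m\in S}b_mF_m$. By (G1) and (G2), $b$ is unique and has no zero entry.

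Consider the nonnegative solutions of $B_S(\xi)=b$ that vanish outside $S$. They are positive on $S$, so they are exactly the equilibria with this $w$. They form a compact set, by Lemma 1 and $\xi^\top C\xi=\sum_m b_m$. They are isolated, since the Jacobian of $B_S$ is $J_S(\xi)\operatorname{diag}(\xi_S)^{-1}$, which is invertible by (G3). So there are finitely many equilibria.

Now take an interpolating run, with $w$ given by Proposition 2. By (7), there is $\kappa\in(0,\frac12]$ such that $\xi_{t,m}=O(t^{-\kappa})$ for $m\notin S$. Put $y_t=(-\log\xi_{t,m})_{m\in S}$. Its entries are bounded below, and $y_t=o(\tau_t)$. Define

$$
\Phi(y)=b^\top y+\tfrac12(e^{-y})^\top C_Se^{-y},\qquad\text{so that}\qquad\nabla\Phi(y)=b-e^{-y}\circ C_Se^{-y}.
$$

Let $\Gamma\succ0$ be the Gram matrix of the active features. Since $\Gamma b=\mathbf 1$, equation (6) gives

$$
y_{t+1}=y_t-h_t\Gamma\nabla\Phi(y_t)+O(t^{-1-\kappa}).
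$$

The first two derivatives of $\Phi$ are bounded when the entries of $y$ are bounded below. Hence

$$
\Phi(y_{t+1})=\Phi(y_t)-h_t\nabla\Phi(y_t)^\top\Gamma\nabla\Phi(y_t)+O(t^{-1-\kappa}). \tag{8}
$$

Suppose $\sum_t h_t\|\nabla\Phi(y_t)\|^2=\infty$. Then $\Phi(y_t)\to-\infty$, which forces $\max_my_{t,m}\to\infty$. Looking at the largest coordinate gives $\|\nabla\Phi(y_t)\|\ge\frac12\min_m|b_m|$ for large $t$. By (8), $\Phi(y_t)\le-c\tau_t$ eventually, for some $c>0$. This contradicts $y_t=o(\tau_t)$.

The sum is therefore finite. The gradient changes by $O(1/t)$ per step. If its norm is at least $\epsilon$ at time $t$, it stays above $\epsilon/2$ until time $(1+c'\epsilon)t$, which contributes a fixed positive amount to the sum. Thus $\nabla\Phi(y_t)\to0$.

Every limit point of $\xi_t$ is now one of the finitely many solutions above. Its increments tend to zero, so $\xi_t$ converges to one of them, and $y_t$ converges too. The inner products of $W_t-\tau_tw$ with the active features are $y_t$. Its component orthogonal to those features has increments $O(t^{-1-\kappa})$. So $W_t-\tau_tw$ converges. ∎

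### C.3 Proof of Proposition 4

Let $(w,\xi)$ be regular, with active set $S$. Choose $W^\circ$ with $\langle W^\circ,F_m\rangle=-\log\xi_m$ for $m\in S$, and write $W_t=\tau_tw+W^\circ+U_t$. Define

$$
\xi(U)_m=\xi_me^{-\langle U,F_m\rangle},\qquad \Psi(U)=\langle w,U\rangle+\tfrac12\xi(U)^\top C\xi(U).
$$

The function $\Psi$ depends only on the projection $U^S$ of $U$ onto the span of the active features. By (1), $\nabla\Psi(0)=0$. On that span, the Hessian $\mathcal H=\nabla^2\Psi(0)$ is congruent to $J_S(\xi)$.

By (3), there is $\kappa\in(0,\frac12]$ such that, uniformly for $U$ and $U_t$ in any bounded set,

$$
U_{t+1}=U_t-h_t\nabla\Psi(U_t)+O(t^{-1-\kappa}), \tag{9}
$$

$$
\eta\nabla^2\mathcal L(\tau_tw+W^\circ+U)=h_t\big(\nabla^2\Psi(U)+O(t^{-\kappa})\big). \tag{10}
$$

**(a)** Choose $r,\mu>0$ such that $\nabla^2\Psi(U)\succeq\mu I$ on the active span whenever $\|U\|\le r$. On this ball, for large $t$, the map $U\mapsto U-h_t\nabla\Psi(U)$ fixes $U-U^S$ and multiplies $\|U^S\|$ by at most $1-\mu h_t$.

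Take $t_0$ so large that the errors in (9) from $t_0$ onward sum to less than $r/2$. If $\|U_{t_0}\|<r/2$, the run stays in the ball. Then $U_t^S\to0$ because $\sum h_t=\infty$, and $U_t-U_t^S$ converges. So the run converges to $(w,\xi)$. GD is autonomous and a time shift does not affect Definition 1. Hence this open ball of values of $W_{t_0}$ is a set of initializations attracted to $(w,\xi)$.

For persistence, keep $S$ fixed. The least-norm solution of its equations, and the coefficients $b$ of that solution, depend continuously on the features. The other constraints remain strict. The implicit function theorem gives a nearby positive solution of $B_S(\xi)=b$, at which $J_S$ is still positive definite.

**(b)** Now $\mathcal H$ has a negative eigenvalue. Let $\Pi$ project onto its negative eigenspaces, and let $\mu$ be the smallest absolute value of a negative eigenvalue. Choose $r$ so that $\|\nabla^2\Psi(U)-\mathcal H\|\le\mu/16$ when $\|U^S\|\le r$.

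For integers $R$ and $N$, with $N$ large in terms of $R$, consider the runs with $\|U_t\|\le R$ and $\|U_t^S\|\le r$ for all $t\ge N$. Countably many such classes contain every run that converges to $(w,\xi)$. By (10), the difference $\Delta_t$ of two runs in one class satisfies

$$
\|\Delta_{t+1}-(I-h_t\mathcal H)\Delta_t\|\le\tfrac18\mu h_t\|\Delta_t\|,\qquad t\ge N.
$$

We may assume $h_t\|\mathcal H\|\le1$. If $\|\Pi\Delta_t\|\ge\|(I-\Pi)\Delta_t\|$, then

$$
\|\Pi\Delta_{t+1}\|\ge(1+\tfrac34\mu h_t)\|\Pi\Delta_t\|,\qquad \|(I-\Pi)\Delta_{t+1}\|\le(1+\tfrac14\mu h_t)\|\Pi\Delta_t\|.
$$

The inequality therefore persists, and a nonzero difference grows without bound. This is impossible, since $\|\Delta_t\|\le2R$. Hence $\|\Pi\Delta_N\|\le\|(I-\Pi)\Delta_N\|$ for every pair in the class. Its points $W_N$ lie on a Lipschitz graph over a proper subspace, which is a null set.

The GD map is real analytic, and its Jacobian determinant tends to one along the ray through $w$. So it is a local diffeomorphism outside a null set, and preimages of null sets are null. Applying this $N$ times and taking the countable union proves (b). ∎

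### C.4 Proof of Theorem 3

**Genericity.** Fix any features. We show that $(F_m/s_m)_m$ is generic for almost every $s\in(0,\infty)^M$. The non-generic features form a semialgebraic, hence measurable, set, so Fubini's theorem then gives the claim.

Condition (G1) can fail on a set $S$ only if $(F_m)_{m\in S}$ is dependent and $s_S$ lies in the range of $w\mapsto(\langle w,F_m\rangle)_{m\in S}$. That range is a proper subspace.

Now let $S$ be independent, with Gram matrix $\Gamma$. The least-norm solution of the rescaled equations on $S$ has coefficients $b(s)=s_S\circ\Gamma^{-1}s_S$. Conditions (G2) and (G3) can fail on $S$ only if $b(s)$ has a zero entry or is a critical value of $\xi\mapsto\xi\circ C_S\xi$. By Sard's theorem, these values form a null set.

It remains to see that the polynomial map $b$ has a Jacobian determinant that is not identically zero. At the minimizer of $\frac12s_S^\top\Gamma^{-1}s_S-\sum_{m\in S}\log s_m$ over the positive orthant, its Jacobian is $\operatorname{diag}(s_S)\big(\operatorname{diag}(s_S)^{-2}+\Gamma^{-1}\big)$. This matrix is invertible.

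**(a) and (b).** These follow from Propositions 3 and 4, together with $\Lambda_t\to\sum_mB_m(\xi)=\|w\|^2$. The last equality is the inner product of (1) with $w$.

**(c)** By the SVM optimality conditions and (G2), $W^{\rm mm}=\sum_{m\in S}b_mF_m$ with $b>0$, where $S=S(W^{\rm mm})$. By Lemma 1, the function $\frac12\xi^\top C_S\xi-\sum_{m\in S} b_m\log\xi_m$ attains its minimum on the positive orthant. There $B_S(\xi)=b$ and $J_S(\xi)\succeq\operatorname{diag}(b)\succ0$, so the equilibrium is stable.

By (G1) and the optimality conditions, an equilibrium has $w=W^{\rm mm}$ exactly when it has no negative multiplier. Otherwise $\gamma(w)=1/\|w\|<\gamma^*$. The claim now follows from (a) and (b). ∎

## D Proofs for the Obtuse Regime

### D.1 Proof of Proposition 5

Lemma 1 gives $\rho<1$, and $b_j+b_l=\|w\|^2$ gives $b_j>0$. For $\xi$ with support $S=\{j,l\}$, put $s=\sqrt{C_{jj}}\,\xi_j$ and $\sigma=\sqrt{C_{ll}}\,\xi_l/s$. Then

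$$
B_j=s^2(1-\rho\sigma),\qquad B_l=s^2\sigma(\sigma-\rho),\qquad J_S=s^2\begin{pmatrix}2-\rho\sigma&-\rho\sigma\\-\rho\sigma&2\sigma^2-\rho\sigma\end{pmatrix}.
$$

Thus $B_l<0$ means $\sigma<\rho$. In this range $J_{jj}>0$, and $\det J_S=2s^4\sigma(2\sigma-\rho-\rho\sigma^2)$. So $J_S\succ0$ exactly when $\sigma>\sigma_*:=(1-\sqrt{1-\rho^2})/\rho$.

The derivative of $-B_l/B_j=\sigma(\rho-\sigma)/(1-\rho\sigma)$ has the sign of $\rho-2\sigma+\rho\sigma^2$. On $(\sigma_*,\rho)$, this ratio therefore decreases from $\sigma_*^2=\vartheta$ to $0$. Once the ratio matches $-b_l/b_j$, the choice of $s$ matches the scale. ∎

### D.2 Proof of Proposition 6

We drop the sample index. By (2),

$$
x_{t+1}-x_t=\eta\varepsilon\,\mathrm{Attn}_0\|r\|^2,\qquad u_{t+1}-u_t=\eta a\big(\mathrm{Attn}_0\|r\|^2+(A-1)g_l\big).
$$

Let $\sigma=\mathrm{Attn}_l/\mathrm{Attn}_j=e^{-a(A-1)u}$, so that $r=\mathrm{Attn}_j(d_j+\sigma d_l)$. Put $\sigma_-=c/(2R)<1$ and $\sigma_+=R/c>1$. Take $\eta$ so small that $\log\sigma$ changes by at most one per step.

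If $\sigma\ge\sigma_+$, then $\langle d_j,r\rangle\le0$. Hence $\|r\|^2\le\mathrm{Attn}_l\langle d_l,r\rangle\le\langle d_l,r\rangle$, and $g_l\ge0$. So $\sigma$ does not increase.

If $\sigma_-/e\le\sigma\le\sigma_-$, then $\langle d_l,r\rangle\le-\frac c2\mathrm{Attn}_j$. Consequently,

$$
g_l\le\mathrm{Attn}_l\langle d_l,r\rangle\le-\frac{c^2}{4eR}\mathrm{Attn}_j^2,\qquad \|r\|^2\le R\,\mathrm{Attn}_j^2 .
$$

Since $4e<11$, the condition on $A$ shows that $u$ does not increase. So $\sigma$ does not decrease.

Starting from $\sigma=1$, induction keeps $\sigma$ in $[\sigma_-/e,\,e\sigma_+]$. Thus $u_t$ is bounded. The sequence $x_t$ is nondecreasing. If it were bounded, Assumption 1 would bound its increments away from zero, a contradiction. ∎

### D.3 Proof of Theorem 2

Let $C_{jl}<0$ and $A>1/\vartheta$. In the first two coordinates, set

$$
F_j=(\varepsilon,1),\qquad F_l=(\varepsilon,A),\qquad F_m=(1,1)\quad(m\ne j,l).
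$$

The point $w=(1/\varepsilon,0)$ lies in $\mathcal W$ and has active set $\{j,l\}$. Its coefficients satisfy $-b_l/b_j=1/A<\vartheta$. By Proposition 5, it belongs to a stable equilibrium.

We have $\gamma(w)=\varepsilon$, while $\gamma^*\ge\gamma(F_j)=\sqrt{1+\varepsilon^2}>1$. The strict inequality $\gamma(w)<\varepsilon\gamma^*$ survives small changes of the features. Proposition 4(a) now proves (a).

For (b), take $A\ge1+11R^2/c^2$ and apply Proposition 6 with $a=1$. It gives $P_t\to0$ and $W_t/\|W_t\|\to(1,0)$. ∎

## E Proofs for In-Context Regression

The gap matrix vanishes between different queries. Its entry for $(k,j)$ and $(k,l)$ is a positive multiple of

$$
2\,\mathbb E(f_j-f_k)(f_l-f_k)=\mathcal D_{jk}+\mathcal D_{kl}-\mathcal D_{jl}. \tag{11}
$$

This proves Theorem 4(a). For the converse, we isolate one query.

**Lemma 3.** Let $G_1,\dots,G_{K-1}$ be a basis of $\mathbb R^{K-1}\subset\mathbb R^K$, and set $v_m=-G_m$ for $m<K$ and $v_K=\delta e_K$. Suppose the gap matrix of query $K$ tends to $C^0$ as $\delta\to0$. Suppose also that the features $G_m$ and the matrix $C^0$ have a stable equilibrium whose margin is less than $\varepsilon$ times the maximum margin $\gamma_G^*$ of the $G_m$. Then the conclusion of Theorem 4(b) holds for small $\delta>0$.

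*Proof.* The loss of query $K$ depends only on the last column of $Q$, and the remaining loss depends only on the other columns. The vector $\theta=Qv_K$ performs GD with step size $\eta\delta^2$ and features $G_m+\delta e_K$. By Proposition 4(a), on an open set of initial values its loss vanishes and its margin tends to a number below $\varepsilon'\gamma_G^*$. Here $\varepsilon'<\varepsilon$ does not depend on small $\delta$.

The features $(v_k-v_j)v_k^\top$ of the other queries are linearly independent. By Proposition 1, their loss also vanishes on a nonempty open set of initializations. On the product of the two open sets, $\|Q_t\|\ge\|\theta_t\|/\delta$ gives $\limsup_t\gamma(Q_t)\le\delta\varepsilon'\gamma_G^*$.

Let $\theta^{\rm mm}$ be the SVM solution for the $G_m$. Let $Q'$ be supported on the first $K-1$ rows and columns, with $G_j^\top Q'G_k=\mathbf 1\{j=k\}$. Then $Q'+\theta^{\rm mm}e_K^\top/\delta\in\mathcal W$. Hence $\gamma^*\ge\delta(\gamma_G^*-o(1))$ as $\delta\to0$. ∎

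### E.1 Proof of Theorem 4(b)

Relabel so that (11) is negative for $k=K$. Apply the construction of Appendix D.3 to the gap matrix of this query, with $D=K-1$. Using Proposition 4(a), perturb its $K-1$ features so that they form a basis. Lemma 3 applies. ∎

### E.2 Proof of Theorem 4(c)

Name the indices $k,j,l$ so that (11) is negative. With $e_k,e_j,e_l$ orthonormal and $\delta>0$ small, set

$$
v_k=e_k,\qquad v_l=e_l,\qquad v_j=\delta e_j+2\delta^2e_l .
$$

**Step 1: query $k$ has the wrong direction.** The column $Qe_k$ evolves separately, with features $G_j=v_k-v_j$ and $G_l=v_k-v_l$. Let $\nu=\|v_j-v_l\|$. Their components along $(v_j-v_l)/\nu$ are $a=(\delta^2-4\delta^4)/\nu>0$ and $a+\nu$. Their orthogonal components are equal and nonzero. Since $1+\nu/a\to\infty$ as $\delta\to0$, Proposition 6 applies.

So the loss of query $k$ vanishes, $\|Q_t\|\to\infty$, and $\langle Q_te_k,G_l-G_j\rangle$ stays bounded. The SVM also separates, and its column is $G_j/\|G_j\|^2$. This has a positive inner product with $G_l-G_j$. Thus $Q_t$ does not converge in direction to the SVM solution.

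**Step 2: a threshold for the other queries.** It remains to show that the loss $\mathcal L'=\mathcal L_j+\mathcal L_l$ of the other two queries vanishes. By Assumption 1, there is $\lambda>0$, independent of $\delta$, such that $\mathcal L'<\lambda$ forces both targets to have attention at least $\frac12$. By linear independence, some $Q^\circ$ has all margins equal to one. When $\mathcal L'<\lambda$, equation (2) gives $\langle-\nabla\mathcal L',Q^\circ\rangle\ge\mathcal L'$.

For small $\eta$, the loss $\mathcal L'$ decreases along GD and its gradient tends to zero. So $\mathcal L'\to0$ once $\mathcal L'<\lambda$. GD approximates gradient flow on bounded time intervals as $\eta\to0$. It therefore suffices to show that the flow from zero reaches $\mathcal L'<\lambda$.

**Step 3: the flows for $\delta=0$.** Let $\mathcal L^\delta_*(\theta)$ be the loss of query $*\in\{j,l\}$ when the logits are $q_m=\langle\theta,v_m\rangle$. We claim that the gradient flow of $\mathcal L_*^0$ from zero has vanishing loss.

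Here $q_j=0$. Put $A_m=\mathbb E(f_m-\hat y)(f_*-\hat y)$. These numbers satisfy $|A_m|\le c_1$ for some constant $c_1$, and $\sum_m\mathrm{Attn}_mA_m=0$. After a constant change of time, $\dot q_m=\mathrm{Attn}_mA_m$ for $m\in\{k,l\}$. Since $\mathrm{Attn}_m=e^{q_m}\mathrm{Attn}_j$, we get

$$
\frac{d}{dt}e^{-q_m}=-\mathrm{Attn}_jA_m\quad(m=k,l),\qquad \frac d{dt}(q_k+q_l)=-\mathrm{Attn}_jA_j .
$$

Suppose the decreasing loss does not vanish, so that $A_*\ge c_0>0$ at all times. Let $I(t)=\int_0^t\mathrm{Attn}_j$. Then $e^{-q_m}\le1+c_1I$.

- If $*=l$, then $0<e^{-q_l}\le1-c_0I$.
- If $*=j$, then $-2\log(1+c_1I)\le q_k+q_l\le-c_0I$.

In both cases $I$ is bounded. Then $q_k$ and $q_l$ are bounded below and have a bounded sum, so they are bounded. Hence $\mathrm{Attn}_j$ is bounded away from zero, which contradicts the boundedness of $I$. This proves the claim.

**Step 4: the flow for small $\delta$.** Choose a time $s$ at which both flows of Step 3 have loss below $\lambda/4$. With $\theta=Qe_l$ and $\psi=\delta Qe_j$, the actual flow is

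$$
\dot\theta=-\nabla\mathcal L_l^\delta(\theta)-2\delta^2\nabla\mathcal L_j^\delta(\psi+2\delta^2\theta),\qquad \dot\psi=-\delta^2\nabla\mathcal L_j^\delta(\psi+2\delta^2\theta).
$$

The gradients and Hessians here are bounded uniformly in $\delta\le1$. Continuous dependence gives $\mathcal L_l^\delta(\theta(s))<\lambda/4$ for small $\delta$. Moreover,

$$
\tfrac d{dt}\mathcal L_l^\delta\le-\|\nabla\mathcal L_l^\delta\|^2+O(\delta^2)\|\nabla\mathcal L_l^\delta\|\le O(\delta^4).
$$

So this loss is at most $\lambda/4+O(\delta^2)$ at time $s/\delta^2$.

Cauchy–Schwarz gives $\|Q(t)\|\le\sqrt{t\,\mathcal L(0)}$ along the flow. Hence $\delta^2\theta=O(\delta)$ up to time $s/\delta^2$. On the clock $\delta^2t$, the path $\psi$ therefore converges to the flow of $\mathcal L_j^0$ as $\delta\to0$. At time $s/\delta^2$, the loss of query $j$ is below $\lambda/4$ for small $\delta$. Thus $\mathcal L'<\lambda$. ∎

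### E.3 Proof of Theorem 5

We use the following theorem of Schoenberg [17]. For distinct points $v_m$, $0<H<1$ and a nonzero vector $a$ with $\sum_m a_m=0$,

$$
\sum_{m,m'} a_ma_{m'}\|v_m-v_{m'}\|^{2H}<0 .
$$

The left side equals $-2\,\mathbb E(\sum_m a_mf_m)^2$, so Assumption 1 holds. For $H\le\frac12$, the function $\|x-x'\|^{2H}$ is a metric, and Theorem 4(a) applies.

Let $H>\frac12$. Up to a positive factor, which only rescales $\xi$, the gap matrix of distractors at offsets $x,x'$ from the target is

$$
C(x,x')=\tfrac12\big(\|x\|^{2H}+\|x'\|^{2H}-\|x-x'\|^{2H}\big).
$$

For fixed $x$ and a unit vector $e$, Taylor expansion and $2H>1$ give

$$
C(x,Re)=R^{2H-1}\big(H\langle x,e\rangle+o(1)\big)\qquad(R\to\infty). \tag{12}
$$

**Step 1: two distractors.** Fix $1<\alpha<1/H$. Take $x_1=(1,0)$, $x_2=(-y,0)$ and $\xi=(\alpha y,1)$, and let $b=B(\xi)$. By (12), as $y\to\infty$,

$$
b_1=(\alpha^2+o(1))y^2,\qquad b_2=(1-\alpha H+o(1))y^{2H}.
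$$

For large $y$, both are positive and $b_1-yb_2<0$, whereas $\xi_1-y\xi_2>0$. Hence

$$
b_1,b_2>0,\qquad\langle b_1x_1+b_2x_2,\ \xi_1x_1+\xi_2x_2\rangle<0. \tag{13}
$$

Fix such a $y$. Move $x_2$ slightly off the axis, keep $\xi$, and recompute $b=B(\xi)$. Then $x_1,x_2$ are independent and (13) still holds. Also $J(\xi)\succeq\operatorname{diag}(b)\succ0$.

**Step 2: a distant distractor with a negative multiplier.** Write $b_1x_1+b_2x_2=ce$, with $c>0$ and $\|e\|=1$. By (13), $\zeta_0=-H\langle e,\xi_1x_1+\xi_2x_2\rangle$ is positive. Set $x_3=Re$ and $b_3=-c/R$, so that $\sum_{m\le3}b_mx_m=0$.

We seek a solution of $B(\xi')=(b_1,b_2,b_3)$ of the form $\xi'=(\xi_1',\xi_2',\zeta/R)$. Multiplying the third equation by $R^{2-2H}$ and using (12), the system becomes

$$
\xi'_m\big(C_{m1}\xi_1'+C_{m2}\xi_2'+O(R^{2H-2})\zeta\big)=b_m\qquad(m=1,2),
$$

$$
\zeta\Big(\zeta+\sum_{m\le2}\big(H\langle e,x_m\rangle+o(1)\big)\xi_m'\Big)=-cR^{1-2H}.
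$$

Because $\frac12<H<1$, its coefficients converge as $R\to\infty$. The limiting system has the solution $(\xi_1,\xi_2,\zeta_0)$. Its Jacobian there is block triangular, with invertible diagonal blocks $J(\xi)\operatorname{diag}(\xi)^{-1}$ and $\zeta_0$. By the implicit function theorem, for large $R$ there are positive solutions that converge to this one.

In $J(\xi')$, the leading $2\times2$ block tends to $J(\xi)\succ0$. The entries $J_{13},J_{23}$ are $O(R^{2H-2})$, and $J_{33}=R^{2H-2}(\zeta_0^2+o(1))$. The Schur complement is $J_{33}-O(R^{4H-4})$, which is positive for large $R$. Fix $R$ with $J(\xi')\succ0$.

**Step 3: lifting out of the plane.** The vectors $x_1,x_2,x_3$ have a positive maximum margin $\gamma_0$, because $x_3$ is a positive combination of the independent vectors $x_1,x_2$. Put $G_m=(x_m,\beta)\in\mathbb R^3$ with $\beta>0$. Up to scale, $b$ is the only linear relation among the $x_m$, and $\sum_m b_m=\xi'^\top C\xi'>0$. So the $G_m$ form a basis.

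The point $w=(0,0,1/\beta)$ has all three constraints active and is a positive multiple of $\sum_m b_mG_m$. For small $\beta$, the gap matrix of the $G_m$ is close to that of the $x_m$. By the implicit function theorem, the equation $B=b$ still has a positive solution with $J\succ0$. Both $B$ and $J$ are homogeneous of degree two, so a multiple of this solution forms a stable equilibrium with $w$.

Its margin is $\beta$, while $\gamma_G^*\ge\gamma_0$. Take $\beta<\varepsilon\gamma_0$ and apply Lemma 3 with $K=4$. ∎
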